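# Lower Bounds for Combining Observational and Randomized Data through a Shared ReLU Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small randomized trial can correct a confounded observational study when the two share a representation. Hatt et al. (2022) bound the error of this approach by two root-sample-size terms, the first of which grows with the width of the representation. We ask what is possible without dependence on the width. In our model the covariates are standard Gaussian in $\mathbb R^d$ and the representation is one ReLU layer. The two observational heads are $\ell_1$-bounded, and some combination of them is nonnegative and controls the bias. Let $n$ and $m$ be the observational and randomized sample sizes. Up to logarithmic factors, a small squared error $\varepsilon\ge 1/d$ is attainable exactly when $n+m\gtrsim d/\varepsilon^2$, $m\gtrsim\varepsilon^{-2}$, and either $n\gtrsim\varepsilon^{-4}$ or $m\gtrsim\varepsilon^{-3}$. In this range, below the quartic threshold, a frozen representation with an $\ell_1$-bounded bias head needs width exponential in $1/\varepsilon$. Over all accuracies, the best exponent in a bound of the form $\mathrm{poly}(d)\,n^{-a}+m^{-1/2}$ is $a=1/3$. The upper bounds are statistical, and the estimators that attain them are not computationally efficient.

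## 1 Introduction

Personalized treatment decisions require estimates of the conditional average treatment effect (CATE). Randomized trials identify the CATE but are small. Observational studies are large but may be confounded.

Hatt et al. (2022) combine the two in two steps. They learn a representation and one head per treatment arm from $n$ observational samples. They then freeze these and fit a bias head to $m$ randomized samples. Their algorithm, CorNet, uses a neural representation and an $\ell_1$-regularized linear bias head. Without covariate shift, their bound on the squared CATE error is

$$\tilde{\mathcal O}\Big(\frac{\mathcal C_\Phi+\mathcal C_{\mathcal H}}{\sqrt n}+\frac{\mathcal C_{\mathcal B}}{\sqrt m}\Big).\tag{1}$$

The trial pays only for the bias head, whose complexity $\mathcal C_{\mathcal B}$ grows at most logarithmically with the width in CorNet. The constant $\mathcal C_\Phi$, however, is proportional to the width.

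This factor looks removable. A shallow network with an $\ell_1$-bounded head can be learned to squared error $\tilde{\mathcal O}(\sqrt{d/n})$ at any width, which suggests the bound $\tilde{\mathcal O}(\sqrt{d/n}+1/\sqrt m)$. We show that no estimator achieves this, even when confounding changes each hidden unit's contribution by at most its own size. The reason is that two layers can produce observational regressions at squared distance $\varepsilon^2$ and biases at squared distance $\varepsilon$.

Our **contributions** concern one shared ReLU layer with Gaussian covariates, under Assumptions 1 and 2 below.

1. We find the sample sizes needed for small error $\varepsilon\ge1/d$, up to logarithmic factors. As $n$ grows, the required trial size falls from $d/\varepsilon^2$ to $\varepsilon^{-3}$ and then to $\varepsilon^{-2}$.
2. We show that removing the width from (1), while keeping its second term, changes the best exponent of $n$ from $1/2$ to exactly $1/3$.
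3. For $\varepsilon\ge 1/d$, we show that a CorNet-type representation needs exponential width when $n\ll\varepsilon^{-4}$. Nearly linear width in $1/\varepsilon$ suffices once $n$ exceeds $d/\varepsilon^2+\varepsilon^{-4}$ by a polylogarithmic factor.

**Table 1.** Questions and answers in our model, up to logarithmic factors.

| Question | Answer | Details in |
|---|---|---|
| *Which $(n,m)$ give error $\varepsilon\ge1/d$?* | Three thresholds | Theorems 1 and 2 |
| *Can the width be removed from (1)?* | Yes, with $n^{-1/3}$ and no better | Theorem 3, Corollary 4 |
| *How wide must a frozen representation be?* | Exponentially wide if $n\ll\varepsilon^{-4}$ and $\varepsilon\ge1/d$ | Theorem 5 |

## 2 Related Work

Three lines of work are relevant: (i) data fusion for treatment effects, (ii) transfer of representations, and (iii) learning shallow networks.

**(i) Combining observational and randomized data.** Kallus et al. (2018) use a trial to remove a parametric bias. Chen et al. (2021) give minimax rates for average effects. Gao et al. (2026) prove a lower bound for effects that are linear in a given feature map. Swaroop et al. (2026) learn a representation from historical outcomes and treat it as fixed when analyzing the experiment.

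*Relation to this paper:* We quantify how large the observational study must be before a learned representation can be treated as known.

**(ii) Transfer of representations.** General guarantees rest on task diversity (Tripuraneni et al., 2020; Du et al., 2021; Zhang et al., 2024). For linear heads, this is usually secured by having at least as many source tasks as features. An observational study supplies only two tasks. Lower bounds are known for linear representations (Tripuraneni et al., 2021; Niu et al., 2024), for networks with nearby parameters (Kalan et al., 2020), and for diversity with nonlinear heads (Xu and Tewari, 2021). The closest positive result is that of Damian et al. (2022). They transfer from a single task for polynomials of a few directions, assuming a nondegenerate expected Hessian.

*Relation to this paper:* We place no restriction on width, rank, degree or conditioning. To our knowledge, the thresholds $\varepsilon^{-4}$ and $\varepsilon^{-3}$ and the exponent $1/3$ are new.

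**(iii) Learning shallow networks.** Minimax bounds for one $\ell_1$-bounded network are well studied (Klusowski and Barron, 2017). For positive heads, Diakonikolas et al. (2020) reduce the dimension through second moments. Diakonikolas and Kane (2020) locate hidden units through weighted sums of squared polynomials.

*Relation to this paper:* Our upper bounds adapt both of these devices, and conditions (L1) and (L2) below are of standard type. The main new ingredients are the constructions in Appendices A.3 and A.4 and a selection rule that matches the first. Other borrowed tools are credited where they are used.

## 3 Preliminaries

### 3.1 Problem Setup

In both studies, $X\sim\mathcal N(0,I_d)$, the treatment $T$ is a fair coin, and the noise is $\xi\sim\mathcal N(0,1)$, all independent. For a unit vector $\theta$, let $\sigma_\theta(x)=\max(\theta\cdot x,0)$. The shared representation is $\phi^*=(\sigma_{\theta_1},\dots,\sigma_{\theta_p})$, where the directions and the finite width $p$ are unknown. For $t\in\{0,1\}$, the confounded hypotheses and bias functions are

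$$h_t=\sum_j w_{tj}\sigma_{\theta_j},\qquad b_t=\sum_j\delta_{tj}\sigma_{\theta_j}.$$

We observe $n$ samples with $Y=h_T(X)+\xi$ and $m$ samples with $Y=h_T(X)+b_T(X)+\xi$. The CATE is $\tau=\tau^c+b$, where $\tau^c=h_1-h_0$ and $b=b_1-b_0$. The loss is the precision in estimating heterogeneous effects,

$$\epsilon_{\rm PEHE}(\hat\tau)=\mathbb E_X(\hat\tau(X)-\tau(X))^2.$$

**Remark 1.** Following Hatt et al. (2022), we specify the two outcome laws directly. For a version with an explicit confounder, take a hidden fair coin $G$ and set $Y(t)=h_t(X)+2b_t(X)\mathbf 1\{G\ne t\}+\xi$, with $T=G$ in the observational study. The regression functions are unchanged. Our upper bounds use only moments of $Y$. Our lower bounds use only bounds on Kullback–Leibler divergences, which by convexity grow by at most a constant factor. All results therefore hold for this version too.

### 3.2 Assumptions

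**Assumption 1** (Bounded heads). $\|w_0\|_1\le1$ and $\|w_1\|_1\le1$.

**Assumption 2** (Visible units). There are unknown $a_0,a_1$ with $|a_0|+|a_1|\le1$ such that $v=a_0w_0+a_1w_1$ is nonnegative and $\sum_j\delta_{tj}^2/v_j\le1$ for $t=0,1$. Here $0/0=0$.

By Cauchy–Schwarz, $\|\delta_t\|_1\le1$. An *instance* is a model that satisfies both assumptions. It is *simple* if $w_0=w_1\ge0$, $\delta_0=0$ and $|\delta_{1j}|\le w_{1j}$ for all $j$. Our lower bounds use only simple instances, so they apply to every larger model.

Some sign condition is needed. Suppose no combination of $w_0$ and $w_1$ is strictly positive. Gordan's theorem then gives a nonzero $\lambda\ge0$ orthogonal to both. The layer $(\lambda_j\sigma_\theta)_j$ has $h_0=h_1=0$ for every $\theta$, while its bias can be a nonzero multiple of $\sigma_\theta$. The observational study then says nothing about $\theta$.

**Remark 2.** Bound (1) assumes that a representation's approximation error for the bias is at most a constant times its approximation error for $h_0,h_1$. Section 6.3 of Hatt et al. (2022) states that this is automatic for linear heads. It is not. For orthonormal $e,u$, give the four units $\pm(e+u)/\sqrt2$, $\pm(e-u)/\sqrt2$ the weights $\pm1/4$ in both arms. Then $h_t=e\cdot x/\sqrt8$ for every $u$. Replacing $u$ by a third orthogonal direction fits $h_t$ exactly but cannot express the bias $\sigma_{(e+u)/\sqrt2}$. The proof given there divides by the least singular value of a $p\times p$ matrix of rank at most two. We use no result of that paper.

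### 3.3 Notation

For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2=L^2(\mathcal N(0,I_d))$. The orthogonal projection onto $V$ is $P_V$. The positive constants $c,C$ are universal unless stated otherwise and may change between lines. We write $\Lambda=\log(1/\varepsilon)$, and $\tilde{\mathcal O}$ hides polylogarithmic factors.

## 4 Finite Sample Learning Bounds

### 4.1 Main Result

**Theorem 1** (Lower bound). *Let $1/d\le\varepsilon\le c$, and suppose that one of the following holds:*

- *(L1) $m\le c\varepsilon^{-2}$;*
- *(L2) $n+m\le cd\varepsilon^{-2}$;*
- *(L3) $n\le c\varepsilon^{-4}$ and $m\le c\varepsilon^{-3}$.*

*Then every estimator has $\epsilon_{\rm PEHE}>\varepsilon$ with probability at least $1/2$ on some simple instance of width at most $\varepsilon^{-2}$.*

*Proof.* See Appendix A. ∎

**Theorem 2** (Upper bound). *Let $0<\varepsilon\le c$, $d_\varepsilon=\min(d,1/\varepsilon)$ and $K=C\Lambda^3$. Suppose that*

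$$n+m\ge \frac{Kd}{\varepsilon^2},\qquad m\ge \frac K{\varepsilon^2},\qquad\text{and}\qquad\Big(n\ge \frac{Kd_\varepsilon}{\varepsilon^3}\ \text{ or }\ m\ge \frac{Kd_\varepsilon}{\varepsilon^2}\Big).$$

*Then, on every instance, Algorithm 1 run at accuracy $c\varepsilon$ has $\epsilon_{\rm PEHE}\le\varepsilon$ with probability at least $1-\varepsilon$.*

*Proof.* See Appendix B. ∎

To state these results as a rate, put

$$\rho_*=\sqrt{\frac d{n+m}}+\frac1{\sqrt m}+\min\{n^{-1/4},\,m^{-1/3}\}.$$

Whenever $C/d\le\rho_*\le c$, the smallest error attainable with probability $3/4$ on all instances lies between $c\rho_*$ and $C\rho_*\log^{3/2}(1/\rho_*)$.

The last term of $\rho_*$ has no counterpart in (1). It arises as follows. Split $\mathbb R^{2r}$ into an unknown $r$-dimensional subspace $E$ and its complement, and spread half of the hidden units over each. The observational regression is then proportional to $|P_Ex|+|P_{E^\perp}x|$, and the bias can be proportional to $|P_Ex|-|P_{E^\perp}x|$. The first-order dependence on $E$ cancels in the sum and survives in the difference. An observational sample therefore carries information of order $r^{-2}$ about $E$, and a randomized sample carries information of order $r^{-1}$. Since $E$ has $r^2$ parameters, one needs $n\gtrsim r^4$ or $m\gtrsim r^3$, where $r\asymp1/\varepsilon$.

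### 4.2 Sample Complexity

Table 2 restates the two theorems for a trial designer.

**Table 2.** Trial size needed for error $\varepsilon\in[1/d,c]$, up to logarithmic factors.

| Observational sample | Trial size | What Step 1 supplies |
|---|---|---|
| $n\ll d/\varepsilon^2$ | $d/\varepsilon^2$ | No worst-case gain |
| $d/\varepsilon^2\lesssim n\ll\varepsilon^{-4}$ | $\varepsilon^{-3}$ | About $1/\varepsilon$ covariate directions |
| $n\gtrsim d/\varepsilon^2+\varepsilon^{-4}$ | $\varepsilon^{-2}$ | About $1/\varepsilon$ features |

The middle row occurs when $\varepsilon\ll d^{-1/2}$. Throughout that range, the confounded hypotheses can already be learned to error $\varepsilon$, yet further observational data do not reduce the order of the trial size. The last row cannot be improved even if $\phi^*$ is known, since the proof of (L1) uses a fixed representation.

### 4.3 Higher Accuracy

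One might hope that the rate $n^{-1/2}$ returns once $n$ is a large enough power of $d$. A second construction rules this out.

**Theorem 3** (Lower bound at polynomial accuracy). *For each even $k\ge2$ there is $c_k>0$ such that the conclusion of Theorem 1 holds whenever $d^{-(k-1/2)}\le\varepsilon\le c_k$,*

$$n\le c_k\,\varepsilon^{-3-\frac1{2k-1}}\qquad\text{and}\qquad m\le c_k\,\varepsilon^{-2-\frac1{2k-1}}.$$

*Proof.* See Appendix A.4. ∎

**Corollary 4** (The best width-free exponent). *Error $\tilde{\mathcal O}((d/n)^{1/3}+m^{-1/2})$ is attainable with probability $3/4$ on all instances. For any fixed $a>1/3$ and $s\ge0$, error $\tilde{\mathcal O}(d^sn^{-a}+m^{-1/2})$ is not.*

*Proof.* The first claim follows from Theorem 2, since $d_\varepsilon\le d$. When the stated error exceeds a constant, the zero estimator suffices.

For the second claim, apply Theorem 3 with $\varepsilon=d^{-(k-1/2)}$, $n=\lfloor c_k\sqrt d\,\varepsilon^{-3}\rfloor$ and $m=\lfloor c_k\sqrt d\,\varepsilon^{-2}\rfloor$. Fix an even $k$ with $(3a-1)(k-1/2)>s$ and let $d\to\infty$. Both $d^sn^{-a}$ and $m^{-1/2}$ are smaller than $\varepsilon$ by a power of $d$. ∎

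### 4.4 Consequences for CorNet

A *frozen representation* consists of an offset $g_0\in L^2$ and features $g_1,\dots,g_p$ of norm at most one, all computed from the observational data. The features may be arbitrary functions, including deep networks. We call it *$(\beta,\varepsilon)$-adequate* if

$$\min_{\|\delta\|_1\le\beta}\Big\|g_0+\sum_l\delta_lg_l-\tau\Big\|^2\le\varepsilon.$$

If it is not adequate, a bias head of norm at most $\beta$ cannot reach error $\varepsilon$, however large the trial is. CorNet's balancing step also uses the trial covariates. This changes nothing here, because their law is known.

**Theorem 5** (Width of frozen representations). *Let $0<\varepsilon\le c$ and $K=C\Lambda^3$.*

1. *Suppose $\varepsilon\ge1/d$, $n\le c\varepsilon^{-4}$, $\beta\ge1$ and $\log(2p+1)\le c/(\beta^2\varepsilon)$. Then every frozen representation of width $p$ fails to be $(\beta,\varepsilon)$-adequate with probability at least $1/2$ on some simple instance.*
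2. *If $n\ge Kd/\varepsilon^2$, then $\log p\le C\Lambda/\varepsilon$ and $\beta=4$ suffice for adequacy with probability $1-\varepsilon$ on every instance.*
3. *If also $n\ge K\varepsilon^{-4}$, then $p\le C\Lambda/\varepsilon$ and $\beta\le C\Lambda^{3/2}$ suffice.*

*Proof.* See Appendix C. ∎

## 5 A Two-Step Algorithm

Our estimator keeps the two-step form, so the two datasets never need to be merged. Its first step goes beyond fitting the observational outcomes. For $g\in L^2$, define

$$Q_g(\theta)=\langle g,\sigma_\theta\rangle^2+\langle g,\sigma_{-\theta}\rangle^2,\qquad q_t(g)=\sum_jw_{tj}Q_g(\theta_j),\qquad q(g)=\sum_jv_jQ_g(\theta_j).$$

By Assumption 2, $\sqrt q$ is a seminorm, and Cauchy–Schwarz gives

$$\langle g,b_t\rangle^2\le q(g)\le\max(|q_0(g)|,|q_1(g)|).\tag{2}$$

Lemma 9 shows that $q_t(g)$ is a bounded linear functional of $h_t$. Confounded data can therefore certify that the bias is small in the direction $g$.

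> **Algorithm 1** (accuracy $\varepsilon$; details in Appendix B).
>
> **Step 1 (observational data).**
> (a) On one half of the data, fit $\hat\tau^c$. Find a subspace $U\subseteq\mathbb R^d$ of dimension at most $2d_\varepsilon$ such that $q_0$ and $q_1$ are small on linear functions of $P_{U^\perp}x$. Let $\Pi$ be conditional expectation given $P_UX$.
> (b) If $n\ge Kd_\varepsilon/\varepsilon^3$, use the other half to select a span $\hat V$ of $O(\Lambda/\varepsilon)$ features $\Pi\sigma_\theta$, and set $P=P_{\hat V}$. Otherwise set $P=\Pi$.
>
> **Step 2 (randomized data).** Estimate $P\tau$, and add $(I-P)\hat\tau^c$.
>
> If $m\ge Kd/(2\varepsilon^2)$, skip Step 1 and take $U=\mathbb R^d$ and $P=I$.

## 6 Discussion

Predicting confounded outcomes and learning features with which to debias them are different statistical tasks. In our model, about $d/\varepsilon^2$ observational samples suffice for the first. For $\varepsilon\ge1/d$, the second takes about $d/\varepsilon^2+\varepsilon^{-4}$ samples if the trial is to be as small as it would be with a known representation. A good validation loss in Step 1 therefore does not justify a trial of that size.

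Three questions remain open. For $\varepsilon<1/d$ we have not determined the exact dependence on $d$: at $\varepsilon=d^{-(k-1/2)}$ with $k$ even, the sample sizes in Theorems 2 and 3 differ by a factor $\sqrt d$, up to logarithms. Our upper bounds are limited to one layer and a known Gaussian design. Finally, Algorithm 1 searches over exponentially large nets, and we do not know whether an efficient algorithm attains the same thresholds.

## Appendix A. Proofs of Theorems 1 and 3

### A.1 Reduction to Testing

A probability measure $\mu$ on the sphere and a function $|s|\le1$ define

$$h=\int\sigma_\theta\,d\mu,\qquad b=\int s(\theta)\sigma_\theta\,d\mu.$$

If $\mu$ has finite support, this is a simple instance with $h_0=h_1=h$ and $\tau=b$. For $A\le\eta$, call a family of such pairs *$(\eta,A,H)$-hard* if it has at least $e^{cH}$ members and any two of them satisfy

$$\|h-h'\|^2\le CA,\qquad c\eta\le\|b-b'\|^2\le C\eta.$$

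**Lemma 6.** *Take an $(\eta,A,H)$-hard family with $\eta$ small enough and $H$ large enough. Suppose that $A\ge\eta^2$, or that each $\mu$ has at most $\eta^{-2}$ atoms. Then there is an $(\eta,A,H)$-hard family of simple instances of width at most $\lceil\eta^{-2}\rceil$. If $nA+m\eta\le c'H$, every estimator has error above $c'\eta$ with probability at least $1/2$ on one of them. The thresholds and $c'$ depend only on the constants of the family.*

*Proof.* If $A\ge\eta^2$, replace each $\mu$ by the empirical measure of $\lceil\eta^{-2}\rceil$ independent draws. Since $\|\sigma_\theta\|^2=1/2$, the expected sum of the squared changes in $h$ and $b$ is at most $\eta^2$. Some draw therefore moves both by at most $\eta$. For small $\eta$ the family stays hard, with new constants.

The Kullback–Leibler divergence between the data laws of two members is at most

$$(n+m)\|h-h'\|^2+m\|b-b'\|^2\le C(nA+m\eta).$$

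An estimate with error at most $c'\eta$ identifies the member. By Fano's inequality, identification of a uniformly chosen member fails with probability at least $1-(Cc'H+\log2)/(cH)\ge1/2$. ∎

In A.2 and A.3 we take $r=\lfloor c_0/\varepsilon\rfloor$ and $\eta=1/r$, for a small constant $c_0\le\min(c',1/2)$. Then $r$ is large, $2r\le d$, $c'\eta\ge\varepsilon$ and $\eta^{-2}\le\varepsilon^{-2}$.

We use two facts. First, if $2r\le D$, there are at least $e^{crD}$ subspaces of $\mathbb R^D$ of dimension $r$ with $\|P_E-P_{E'}\|_F^2\ge cr$ for each pair (Pajor, 1998).

Second, let $\nu$ be a signed measure on the sphere for which $\Gamma=\int\theta\theta^\top d\nu$ is traceless. Gaussian integration gives $\langle x^\top\Gamma x,\sigma_\theta\rangle=\theta^\top\Gamma\theta/\sqrt{2\pi}$ and $\|x^\top\Gamma x\|^2=2\|\Gamma\|_F^2$. By Cauchy–Schwarz,

$$\Big\|\int\sigma_\theta\,d\nu\Big\|^2\ge\frac{\|\Gamma\|_F^2}{4\pi}.\tag{3}$$

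### A.2 Conditions (L1) and (L2)

For (L1), let $\mu$ be uniform on $\pm e_1,\dots,\pm e_r$, and let $s(\pm e_j)=\pm\omega_j$ with $\omega\in\{\pm1\}^r$. Then $h$ does not depend on $\omega$, and $b=\sum_j\omega_jx_j/(2r)$. By the Varshamov–Gilbert bound there are $e^{cr}$ words at pairwise Hamming distance at least $r/4$. They form a $(1/r,0,r)$-hard family, so Lemma 6 applies when $m\le cr^2$.

For (L2), let $E$ range over the packing with $D=d$, and let $\theta_1,\dots,\theta_r$ be an orthonormal basis of $E$. Take $\mu$ uniform on the $\pm\theta_j$ and $s=1$, so that $h=b=\sum_j|\theta_j\cdot x|/(2r)$. These functions have a common mean and variance at most $1/(4r)$. Inequality (3), with $\Gamma=(P_E-P_{E'})/r$, gives squared separation at least $c/r$. The family is $(1/r,1/r,rd)$-hard, so Lemma 6 applies when $n+m\le cdr^2$.

### A.3 Condition (L3)

Work in the first $2r$ coordinates, and let $E$ range over the packing with $D=2r$. Let $\mu$ be the equal mixture of the uniform measures on the unit spheres of $E$ and $E^\perp$. Set $s=1$ on the first sphere and $s=-1$ on the second. With $R_1=|P_Ex|$ and $R_2=|P_{E^\perp}x|$, rotation invariance gives

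$$h_E=\frac\kappa2(R_1+R_2),\qquad b_E=\frac\kappa2(R_1-R_2).$$

Here $\kappa\le r^{-1/2}$ is the expected positive part of one coordinate of a uniform unit vector in $\mathbb R^r$.

Put $R^2=R_1^2+R_2^2$ and $Z=(R_1^2-R_2^2)/R^2$. The variable $Z$ depends only on the direction of $x$, so it is independent of $R$. The difference $R_1^2-R_2^2$ is a sum of $r$ independent, identically distributed centered variables. Its second moment is $4r$ and its fourth moment is at most $Cr^2$. Since $\mathbb ER^{2j}\ge(2r)^j$, independence gives

$$\mathbb EZ^2\le1/r,\qquad \mathbb EZ^4\le C/r^2.$$

From $R_{1,2}=R\sqrt{(1\pm Z)/2}$ we get $|R_1-R_2|\le R|Z|$ and $|R_1+R_2-\sqrt2R|\le RZ^2$. As $\mathbb ER^2=2r$,

$$\|b_E\|^2\le\frac1{2r},\qquad\Big\|h_E-\frac{\kappa R}{\sqrt2}\Big\|^2\le\frac C{r^2}.$$

The function $\kappa R/\sqrt2$ does not depend on $E$.

Finally, $\int s\,\theta\theta^\top d\mu=(2P_E-I)/(2r)$, so (3) gives $\|b_E-b_{E'}\|^2\ge c/r$. The family is $(1/r,1/r^2,r^2)$-hard, and Lemma 6 applies when $n\le cr^4$ and $m\le cr^3$. This completes the proof of Theorem 1. ∎

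### A.4 Proof of Theorem 3

In this subsection, constants may depend on $k$. Let $D=\lfloor(c_0/\varepsilon)^{1/(k-1/2)}\rfloor\le d$, which is large, and let $\eta=D^{1/2-k}$. We construct an $(\eta,\eta^2,D^k)$-hard family. Since $\varepsilon/c_0\le\eta\le C\varepsilon/c_0$ and $D^k=\eta^{-1-1/(2k-1)}$, Lemma 6 then proves the theorem for small $c_0$.

**Fourier coordinates.** For unit vectors with $\theta\cdot\theta'=\rho$, the ReLU kernel (Cho and Saul, 2009) is

$$\langle\sigma_\theta,\sigma_{\theta'}\rangle=\frac{\sqrt{1-\rho^2}+\rho(\pi-\arccos\rho)}{2\pi}=\sum_{\ell\ge0}\alpha_\ell\rho^\ell.\tag{4}$$

Its second derivative is $(1-\rho^2)^{-1/2}/(2\pi)$. Hence $\alpha_1=1/4$, the other odd coefficients vanish, and $\alpha_\ell\asymp(\ell+1)^{-5/2}$ for even $\ell$.

For a function $u$ on $\{\pm1\}^D$, set $F[u]=\mathbb E_z[u(z)\sigma_{z/\sqrt D}]$ with $z$ uniform. Let $\hat u(S)$ be the coefficient of $\chi_S(z)=\prod_{i\in S}z_i$ in $u$. Let $p_\ell(S)$ be the probability that, in $\ell$ independent uniform draws from $\{1,\dots,D\}$, exactly the elements of $S$ occur an odd number of times. Then $(z\cdot z'/D)^\ell=\sum_Sp_\ell(S)\chi_S(z)\chi_S(z')$, so

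$$\|F[u]\|^2=\sum_S\lambda_S\hat u(S)^2,\qquad\lambda_S=\sum_\ell\alpha_\ell p_\ell(S),\qquad\sum_S\lambda_S=\frac12.$$

We have $p_\ell(S)=0$ unless $\ell-|S|$ is even and nonnegative. In that case, choose one position for each element of $S$ and match the other positions in equal pairs. A union bound gives

$$p_\ell(S)\le\min(1,\ell/D)^{(\ell+|S|)/2}.\tag{5}$$

For $\ell\ge4k$ we also have $p_\ell(S)\le\mathbb E|z\cdot z'/D|^\ell\le p_{4k}(\emptyset)\le CD^{-2k}$. Using (5) for $\ell<4k$, and $p_k(S)\ge D^{-k}$ for $|S|=k$, we obtain

$$\lambda_S\le CD^{-2k}\ \text{ if }|S|\ge2k,\qquad\lambda_S\ge\alpha_kD^{-k}\ \text{ if }|S|=k.\tag{6}$$

**Two Riesz products.** Let $\mathcal K$ be the collection of $k$-subsets of $\{1,\dots,D\}$. For $\omega\in\{\pm1\}^{\mathcal K}$, define

$$\pi_\pm=\prod_{J\in\mathcal K}(1\pm\sqrt\eta\,\omega_J\chi_J)=\sum_{i\ge0}(\pm1)^i\pi_i\ \ge0,$$

where $\pi_i$ collects the terms of degree $i$ in $\omega$. Set $\pi_{\rm ev}=(\pi_++\pi_-)/2$ and $\pi_{\rm od}=(\pi_+-\pi_-)/2$, so that $|\pi_{\rm od}|\le\pi_{\rm ev}$. Since $k$ is even, all Fourier coefficients with $|S|$ odd vanish.

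Draw $\omega$ uniformly. For fixed $S$, the variables $\hat\pi_i(S)$ are orthogonal. At most $D^{ki}p_{ki}(S)/i!$ subcollections of $\mathcal K$ of size $i$ have symmetric difference $S$. Thus $\mathbb E\hat\pi_i(S)^2\le D^{i/2}p_{ki}(S)/i!$.

Fix $i_0\in\{2,3\}$ and put $j=\min(|S|,2k)$. Since $k\ge2$, (5) gives $p_{ki}(S)\le(ki/D)^{(ki_0+j)/2+i-i_0}$ for $i\ge i_0$. Using $i!\ge(i/e)^i$, we get for large $D$

$$\sum_{i\ge i_0}\mathbb E\hat\pi_i(S)^2\le D^{-\frac{i_0(k-1)+j}2}\sum_{i\ge i_0}(ki)^{3k}(ek)^iD^{-\frac{i-i_0}2}\le CD^{-\frac{i_0(k-1)+j}2}.$$

Take $i_0=2$. There are at most $D^j$ sets of size $j$, only even sizes contribute, and $\sum_S\lambda_S=1/2$. So in expectation,

$$\sum_{|S|<2k}\hat\pi_{\rm ev}(S)^2\le C,\qquad\sum_{|S|\ge2k}\lambda_S\hat\pi_{\rm ev}(S)^2\le CD^{1-2k}=C\eta^2.\tag{7}$$

Take $i_0=3$, and note that $D^{-3(k-1)/2}\le\eta$. The remainder $\varrho=\pi_{\rm od}-\pi_1$ then satisfies, in expectation,

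$$\sum_S\lambda_S\hat\varrho(S)^2\le C\eta,\qquad\sum_{|S|=k}\lambda_S\hat\varrho(S)^2\le C\eta/D.\tag{8}$$

By Markov's inequality, at least half of all $\omega$ satisfy (7) and (8) with a larger $C$. A Hamming ball of radius $|\mathcal K|/4$ has measure at most $e^{-|\mathcal K|/8}$. We can therefore keep $e^{cD^k}$ such words at pairwise distance at least $|\mathcal K|/4$.

**Cancelling the low degrees.** We now match moments with a bounded correction, as is done in statistical query lower bounds (Diakonikolas et al., 2017). A polynomial $f$ of degree at most $2k$ on the cube satisfies $\|f\|_2\le e^{2k}\|f\|_1$ (O'Donnell, 2014, Theorem 9.22). By (7), the functional $f\mapsto\mathbb E[f\pi_{\rm ev}]$ on polynomials of degree below $2k$ therefore has norm at most a constant $B\ge1$ with respect to $L^1$. The Hahn–Banach theorem gives a function $u$ with $|u|\le B$ and $\hat u(S)=\hat\pi_{\rm ev}(S)$ for all $|S|<2k$.

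The function $\psi=1+(\pi_{\rm ev}-u)/B$ has mean one, and $\psi\ge\pi_{\rm ev}/B\ge|\pi_{\rm od}|/B$. Let $\mu$ have density $\psi$ on the scaled cube, and let $s=\pi_{\rm od}/(B\psi)$. Then $h=F[\psi]$ and $b=F[\pi_{\rm od}]/B$. By (6) and (7),

$$\|h-F[1]\|^2\le\frac2{B^2}\sum_{|S|\ge2k}\lambda_S\big(\hat\pi_{\rm ev}(S)^2+\hat u(S)^2\big)\le C\eta^2+CD^{-2k}\le C\eta^2.$$

The coefficient $\hat\pi_1(S)$ equals $\sqrt\eta\,\omega_S$ on $\mathcal K$ and is zero elsewhere, so (8) gives $\|b\|^2\le C\eta$. For two retained words, keep only the terms with $|S|=k$. By (6) and (8),

$$B\|b-b'\|\ge\sqrt{\alpha_kD^{-k}\eta|\mathcal K|}-C\sqrt{\eta/D}\ge c\sqrt\eta.$$

The family is therefore $(\eta,\eta^2,D^k)$-hard. ∎

## Appendix B. Proof of Theorem 2

We show that Algorithm 1, run at accuracy $\varepsilon$, has error at most $C\varepsilon$ with probability at least $1-C\varepsilon^2$. Rescaling $\varepsilon$ gives the theorem.

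### B.1 Auxiliary Lemmas

**Lemma 7.** *Let $f$ be $h_0$, $h_1$ or $\tau^c$ and take $N$ observational samples, or let $f=\tau$ and take $N$ randomized samples. Let $\mathcal G$ be a finite set of functions of norm at most one, independent of these samples, and let $\varepsilon^2\le\zeta\le1$. If $N\ge C\Lambda\zeta^{-2}\log(|\mathcal G|/\varepsilon)$, then all $\langle f,g\rangle$, $g\in\mathcal G$, can be estimated within $\zeta$ with probability at least $1-\varepsilon^2$.*

*Proof.* The appropriate choice among $Z=2\cdot\mathbf 1\{T=t\}Y$ and $Z=2(2T-1)Y$ has $\mathbb E[Z\mid X]=f(X)$. By Minkowski's inequality, every $L^s$ norm of $Z$ is at most six times that of a standard Gaussian. Clipping at $\pm C\sqrt\Lambda$ therefore gives a variable $\bar Z$ within $\varepsilon^2/2$ of $Z$ in $L^2$. So $\bar Zg(X)$ has variance at most $C\Lambda$ and mean within $\varepsilon^2/2$ of $\langle f,g\rangle$.

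For $N\ge C\log(1/\pi)$, median-of-means estimates the mean of a variable with variance $V$ within $C\sqrt{V\log(1/\pi)/N}$, with probability $1-\pi$ (Lugosi and Mendelson, 2019). Take $\pi=\varepsilon^2/|\mathcal G|$ and apply a union bound. ∎

**Lemma 8.** *Let $\mathcal D$ be a finite set of functions of norm at most one, and let $\mathcal F$ be the set of their combinations with coefficients of $\ell_1$-norm at most $4$. Suppose $f$ is within distance $4\varepsilon$ of $\mathcal F$. From estimates of all $\langle f,g\rangle$, $g\in\mathcal D$, within $\varepsilon$, one can construct $\hat f$ with $\|\hat f-f\|^2\le C\varepsilon$.*

*Proof.* Choose $\hat f\in\mathcal F$ to minimize the largest discrepancy from the estimates. The approximant $f'\in\mathcal F$ has discrepancy at most $5\varepsilon$. Hence $|\langle\hat f-f',g\rangle|\le10\varepsilon$ on $\mathcal D$, and $\|\hat f-f'\|^2\le80\varepsilon$. ∎

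The next lemma extends the squaring device of Diakonikolas and Kane (2020) to all degrees at once. It uses the classical fact that summable power-law weights dominate their own convolution.

**Lemma 9.** *For each $g\in L^2$ there is $g^\sharp$, depending only on $g$, with $\|g^\sharp\|\le C\|g\|^2$ and $\langle g^\sharp,\sigma_\theta\rangle=Q_g(\theta)$ for all $\theta$. In particular, $q_t(g)=\langle h_t,g^\sharp\rangle$.*

*Proof.* Put $W_\theta=\sigma_\theta\otimes\sigma_\theta+\sigma_{-\theta}\otimes\sigma_{-\theta}$, so that $Q_g(\theta)=\langle g\otimes g,W_\theta\rangle$. By (4),

$$\langle W_\theta,W_{\theta'}\rangle=4\sum_{\ell\text{ even}}(\alpha*\alpha)_\ell\,\rho^\ell.$$

In each term of $(\alpha*\alpha)_\ell$, one index is at least $\ell/2$. Hence $(\alpha*\alpha)_\ell\le C(\ell+1)^{-5/2}\le C\alpha_\ell$ for even $\ell$. Each $\rho^\ell$ is a positive semidefinite kernel, so $\|\sum_ic_iW_{\theta_i}\|\le C\|\sum_ic_i\sigma_{\theta_i}\|$ for all real $c_i$.

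The functional $\sum_ic_i\sigma_{\theta_i}\mapsto\sum_ic_iQ_g(\theta_i)$ is thus well defined and has norm at most $C\|g\|^2$. Let $g^\sharp$ be its Riesz representer. ∎

The last lemma is a Nyström-type bound; compare Rudi et al. (2015).

**Lemma 10.** *Let $y$ be a finitely supported random vector in a Hilbert space, with $\|y\|\le1$. There are $s=\lceil C\Lambda/\varepsilon\rceil$ points of its support such that $\mathbb E\langle g,y\rangle^2\le2\varepsilon$ for every unit $g$ orthogonal to them.*

*Proof.* By a variance computation, some sample of size $N=\lceil\varepsilon^{-2}\rceil$ has a second-moment operator $\Sigma$ within $\varepsilon$ of $\mathbb E[y\otimes y]$ in Hilbert–Schmidt norm. Work in the span of this sample and put $A=\Sigma+\varepsilon I$. Draw $y_1,\dots,y_s$ independently and uniformly from the sample.

The positive semidefinite matrices $A^{-1/2}(y_i\otimes y_i+\varepsilon I)A^{-1/2}$ have dimension at most $N$, mean $I$ and norm at most $2/\varepsilon$. By the matrix Chernoff bound (Tropp, 2012), the least eigenvalue of their average is below $1/2$ with probability at most $Ne^{-s\varepsilon/16}<1$. Some draw therefore satisfies $\Sigma\preceq\frac2s\sum_iy_i\otimes y_i+\varepsilon I$, which gives the claim. ∎

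### B.2 The Dictionary

For a subspace $U$, the function $\Pi\sigma_\theta$ depends on the unit vector $\theta$ only through $P_U\theta$. If $U\ne\mathbb R^d$, enlarge $U$ by one direction. Take a symmetric $\varepsilon$-net of the unit sphere of the resulting space, and let $\mathcal D_U$ consist of the functions $\Pi\sigma_\theta$ with $\theta$ in the net.

Since $\|\sigma_\theta-\sigma_{\theta'}\|\le|\theta-\theta'|$, every $\Pi\sigma_\theta$ is within $\varepsilon$ of $\mathcal D_U$. Also $\log|\mathcal D_U|\le C(1+\dim U)\Lambda$.

The coefficients of $\tau$ have $\ell_1$-norm at most $4$, and $\langle\Pi\tau,g\rangle=\langle\tau,g\rangle$ on $\mathcal D_U$. Lemmas 7 and 8 therefore estimate $\Pi\tau$ to squared error $C\varepsilon$ if

$$m\ge C\Lambda^2(1+\dim U)/\varepsilon^2.\tag{9}$$

Taking $U=\mathbb R^d$ settles the case $m\ge Kd/(2\varepsilon^2)$. From now on, $n\ge Kd/(2\varepsilon^2)$. The same argument on the observational data gives $\|\hat\tau^c-\tau^c\|^2\le C\varepsilon$.

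### B.3 Step 1(a)

For $g(x)=u\cdot x$ we have $q_t(g)=u^\top M_tu/2$, where $M_t=\sum_jw_{tj}\theta_j\theta_j^\top$ has nuclear norm at most one. Use Lemmas 7 and 9 to estimate these values within $C\varepsilon$ on a $1/4$-net of the sphere, of size at most $9^d$. Let $\hat M_t$ be the symmetric matrix of nuclear norm at most one whose largest discrepancy from the estimates is smallest. Then $\|\hat M_t-M_t\|_{\rm op}\le C\varepsilon$.

Let $U$ be spanned by the eigenvectors of $\hat M_0$ and $\hat M_1$ whose eigenvalues have modulus at least $\varepsilon$. Then $\dim U\le2d_\varepsilon$, and $\sum_jv_j(u\cdot\theta_j)^2\le C\varepsilon$ for every unit $u\perp U$. By Assumption 2, for almost every $x$ and every such $u$,

$$|u\cdot\nabla b_t(x)|\le\sum_j|\delta_{tj}||u\cdot\theta_j|\le C\sqrt\varepsilon.$$

As in active subspace methods (Constantine et al., 2014), apply the Gaussian Poincaré inequality conditionally on $P_UX$. This gives

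$$\|b-\Pi b\|^2\le\mathbb E|P_{U^\perp}\nabla b(X)|^2\le C\varepsilon.\tag{10}$$

### B.4 Step 1(b)

Let $\mathcal V$ be the collection of spans of at most $s=\lceil C\Lambda/\varepsilon\rceil$ elements of $\mathcal D_U$.

We first show that $\mathcal V$ contains a good candidate. Draw $\theta$ from a probability measure that gives $\theta_j$ mass at least $(|w_{0j}|+|w_{1j}|)/2$, and multiply it by a random sign. Let $y\in\mathcal D_U$ be within $\varepsilon$ of $\Pi\sigma_\theta$. For unit $g$ in the range of $\Pi$,

$$|q_t(g)|\le8\,\mathbb E\langle g,y\rangle^2+8\varepsilon^2.$$

By Lemma 10, some $V^*\in\mathcal V$ has $|q_t(g)|\le C\varepsilon$ for every unit $g\perp V^*$ in the range of $\Pi$.

For $V,V'\in\mathcal V$, let $\mathcal G(V,V')$ be a $1/2$-net of the unit sphere of $(V+V')\cap V^\perp$, of size at most $5^s$. The union of these nets has log-cardinality at most $Cd_\varepsilon\Lambda^2/\varepsilon$. If $n\ge Kd_\varepsilon/\varepsilon^3$, Lemmas 7 and 9 applied to the second half of the data give estimates $\hat q_t$ within $C\varepsilon$ on all of them. Define

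$$\hat V\in\arg\min_{V\in\mathcal V}\ \max_{V'\in\mathcal V}\ \max_{g\in\mathcal G(V,V')}\ \max_t|\hat q_t(g)|,$$

where an empty maximum is zero. The criterion is at most $C\varepsilon$ at $V^*$, and hence at $\hat V$. By (2), $q\le C\varepsilon$ on $\mathcal G(\hat V,V^*)$. Since $\sqrt q$ is a seminorm, $q\le4C\varepsilon$ on the whole unit sphere of $(\hat V+V^*)\cap\hat V^\perp$.

Now let $g\perp\hat V$ be a unit vector in the range of $\Pi$. Its projection onto $\hat V+V^*$ lies in $(\hat V+V^*)\cap\hat V^\perp$. The remainder lies in the range of $\Pi$ and is orthogonal to $V^*$. The triangle inequality gives $q(g)\le C\varepsilon$. Take $g$ proportional to $\Pi b-P_{\hat V}b$. Then (2) and (10) yield

$$\|b-P_{\hat V}b\|^2\le C\varepsilon.\tag{11}$$

### B.5 Step 2

If Step 1(b) was not run, then $m\ge Kd_\varepsilon/\varepsilon^2$, so (9) holds and $\Pi\tau$ is estimated to squared error $C\varepsilon$.

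If it was run, estimate the at most $s$ coordinates of $P_{\hat V}\tau$ in an orthonormal basis within $\zeta=\varepsilon/\sqrt\Lambda$. By Lemma 7 this needs $m\ge C\Lambda^3/\varepsilon^2$, and the squared error is at most $s\zeta^2\le C\varepsilon$.

In both cases,

$$\hat\tau-\tau=(\widehat{P\tau}-P\tau)+(I-P)(\hat\tau^c-\tau^c)-(I-P)b.$$

The first two terms have squared norm at most $C\varepsilon$. So does the third, by (10) or (11). ∎

## Appendix C. Proof of Theorem 5

**Part 1.** Use the finite-width family from A.3 and Lemma 6. Take $c_0$ small enough that its CATEs are more than $4\sqrt\varepsilon$ apart. It has $M\ge e^{cr^2}$ members.

Suppose the representation is adequate. By Maurey's sampling argument, the best combination is within $\sqrt\varepsilon$ of a function $g_0+(\beta/J)\sum_{i\le J}y_i$, where $J=\lceil\beta^2/\varepsilon\rceil$ and $y_i\in\{0,\pm g_1,\dots,\pm g_p\}$. Each such function is within $2\sqrt\varepsilon$ of at most one member. The observational data thus determine a list of at most $(2p+1)^J$ members, and the list contains the truth whenever the representation is adequate. By the assumption on $p$, we have $(2p+1)^J\le\sqrt M$.

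For a uniformly chosen member, the mutual information with the observational data is at most $Cn/r^2$. Fano's inequality for lists bounds the probability that the list contains the truth by $(Cn/r^2+\log2)/\log\sqrt M$. This is at most $1/2$ when $n\le c\varepsilon^{-4}$.

**Part 2.** Take $g_0=(I-\Pi)\hat\tau^c$ and the features $\mathcal D_U$. By B.2 and (10), the representation is $(4,C\varepsilon)$-adequate. Rescale $\varepsilon$.

**Part 3.** Run Step 1 at the accuracies $\varepsilon_i=2^i\varepsilon$ for $0\le i\le i_*$, where $i_*\le C\Lambda$ is the last index with $\varepsilon_i\le c$. Keep $\Lambda$, the clipping level and the failure probability $\varepsilon^2$ of Lemma 7 fixed throughout. With probability at least $1-C\Lambda\varepsilon^2$, (11) gives spaces $V_i$ with

$$\dim V_i\le C\Lambda/\varepsilon_i,\qquad\|b-P_{V_i}b\|^2\le C\varepsilon_i.$$

Set $V_{i_*+1}=\{0\}$, and note that $\|b\|^2\le2\le C\varepsilon_{i_*}$.

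Take $g_0=\hat\tau^c$. As features, take an orthonormal basis of each $V_i+V_{i+1}$, for a total width of at most $C\Lambda/\varepsilon$. In the sum

$$P_{V_0}b=\sum_{i=0}^{i_*}(P_{V_i}b-P_{V_{i+1}}b),$$

term $i$ has norm at most $C\sqrt{\varepsilon_i}$ and lies in a space of dimension at most $C\Lambda/\varepsilon_i$. Its coefficients therefore have $\ell_1$-norm at most $C\sqrt\Lambda$. The representation is $(C\Lambda^{3/2},C\varepsilon)$-adequate, and rescaling $\varepsilon$ completes the proof. ∎
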